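Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Sharp summability laws for minimax solutions with estimated moments

Minimax solutions of a stochastic program with $K$ moment conditions are known to be consistent when the moments are consistently estimated, the problem is convex and compact, and the true moments are interior. We determine how fast the regret of these solutions vanishes for a fixed problem, assuming about the cost only measurability and finiteness of the minimax values. For perturbations of interior moments, the worst ratio of regret to perturbation size, taken over dyadic scales, belongs to $\ell^{(K+1)/2}$. Every nonnegative sequence in this space is a lower bound for some problem. For sample moments of $\nu$ i.i.d. observations no interior point condition is needed. If the moment functions have a finite moment of some order greater than two, then almost surely the averages of $\sqrt\nu\times$regret over geometric blocks of sample sizes belong to $\ell^1$, and the maxima belong to $\ell^{\min\{(K+1)/2,\,2\}}$. None of the three exponents can be lowered, for any $K$.

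## 1. Introduction

Moment conditions are among the oldest ways of describing an incompletely known probability distribution in stochastic programming. Given a set $\mathcal X$ of decisions, a cost $f(x,\omega)$ and moment functions $g=(g_1,\dots,g_K)$ on a set $\Omega$, one forms the class $\mathcal P_y=\{P: E_Pg(\omega)=y\}$ and solves the *minimax problem*

$$U(y):=\inf_{x\in\mathcal X}U(x,y),\qquad U(x,y):=\sup_{P\in\mathcal P_y}E_Pf(x,\omega). \tag{1}$$

Let $\mathcal X^*(y)$ denote its set of optimal solutions. In applications $y$ is replaced by an estimate $y^\nu$, and a decision $x^\nu\in\mathcal X^*(y^\nu)$ is implemented. We measure its quality by the *regret*

$$R(x):=U(x,y)-U(y).$$

Dupačová [7, Theorem 3.3] proved that for strongly consistent estimates, with probability one, all cluster points of $x^\nu$ belong to $\mathcal X^*(y)$. We call her hypotheses the *classical assumptions*: $\mathcal X\subset\mathbb R^n$ is convex and compact, $\Omega$ is compact, $g$ and $f(x,\cdot)$ are continuous, $f(\cdot,\omega)$ is convex and lower semicontinuous, and $y$ is interior to $\operatorname{conv}g(\Omega)$.

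The closest quantitative results are of three kinds.

- Error bounds of Hoffman type for moment systems were derived under Slater conditions in [10, 16, 18]. For bounded costs they yield $R(x^\nu)=O(|y^\nu-y|)$. For sample moments this gives $O(\sqrt{\log\log\nu/\nu})$ almost surely.
- For sample average approximation, almost sure rates of the same order are obtained in [3] and, without smoothness, in [13].
- For empirical risk minimization under a fixed distribution, the regret is $o(\nu^{-1/2})$ in probability over Donsker classes [11] and in mean over VC classes [9]. The latter paper also gives lower bounds along subsequences. Faster rates are available under growth conditions; see [17] for linear costs.

Our aim is a sharp description of the possible decay of the regret, without convexity, compactness or growth conditions. All upper bounds require the finiteness Assumption 2.1 below. They concern a fixed problem and a fixed distribution, and no uniformity in either is claimed.

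Section 2 treats arbitrary perturbations of $y$. Let $y$ be interior and let $\rho(t)$ be the largest regret caused by a perturbation of size at most $t$. We prove

$$\int_{0+}\Big(\frac{\rho(t)}{t}\Big)^{(K+1)/2}\frac{dt}{t}<\infty,$$

together with a converse (Theorem 2.5).

Section 3 treats sample moments, for interior and boundary points $y$ alike. If $E|g(\omega)|^q<\infty$ for some $q>2$, then almost surely

$$\sum_\nu\frac{R(x^\nu)}{\sqrt\nu}<\infty,\qquad \sum_j\Big(\max_{4^j\le\nu<4^{j+1}}\sqrt\nu\,R(x^\nu)\Big)^{\min\{(K+1)/2,\,2\}}<\infty$$

(Theorem 3.1). Here and below, convergence of a series of regrets disregards finitely many initial terms. The exponents are optimal even under the classical assumptions (Theorem 3.3). For compact $\mathcal X$ and lower semicontinuous costs, Corollary 3.5 recovers the consistency of solutions proved in [7] without convexity and, for sample moments, without the interior point condition.

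## 2. Minimax problems defined by moment conditions

### 2.1. *Basic assumptions and a bound on the regret*

Let $\mathcal X$ be a nonempty set, $\Omega\subseteq\mathbb R^m$ a Borel set and $g:\Omega\to\mathbb R^K$ a Borel map. We consider only distributions on $\Omega$ under which $g$ is integrable. The *moment space* $\mathcal Y:=\{y':\mathcal P_{y'}\ne\emptyset\}$ is convex. Fix the true value $y\in\mathcal Y$.

**Assumption 2.1** Suppose that

- for every $x$, the function $f(x,\cdot)$ is Borel and its negative part is integrable under all the distributions considered;
- $U(y')>-\infty$ for all $y'\in\mathcal Y$, and $U(y)<\infty$.

The classical assumptions imply Assumption 2.1. Define

$$L:=\{z\in\mathbb R^K:\ y\pm\varepsilon z\in\mathcal Y\text{ for some }\varepsilon>0\},\qquad k:=\dim L\le K.$$

By convexity, $L$ is a linear subspace and $\mathcal Y$ contains a neighborhood of $y$ in $y+L$. For interior $y$ we have $L=\mathbb R^K$. The upper bounds below are trivial when $k=0$, so we take $k\ge1$ and identify $L$ with $\mathbb R^k$.

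For a convex $\Lambda$-Lipschitz function $V$ on $\mathbb R^k$ with $V(0)=0$, put

$$\Delta(z):=V(2z)-2V(z).$$

The function $\Delta$ is $4\Lambda$-Lipschitz. It is also *nonnegative and nondecreasing along rays from the origin*: for $v(t)=V(tz)$, the derivative of $v(2t)-2v(t)$ is $2(v'(2t)-v'(t))\ge0$ for almost every $t>0$.

**Lemma 2.2:** *Let Assumption 2.1 hold.*

*(a) There are $r_0>0$ and a convex Lipschitz function $V$ on $L$ such that $V(z)=U(y)-U(y+z)$ for $|z|\le2r_0$, and*

$$R(x)\le\Delta(z)\quad\text{for all } z\in L,\ |z|\le r_0,\ x\in\mathcal X^*(y+z). \tag{2}$$

*(b) For every $P\in\mathcal P_y$, we have $g(\omega)-y\in L$ with $P$-probability one.*

*Proof:* (a) Mixing distributions shows that $U(x,\cdot):\mathcal Y\to(-\infty,\infty]$ is concave. Choose $x$ with $U(x,y)<\infty$. Since $U(x,y+z)+U(x,y-z)\le2U(x,y)$, the concave function $U(\cdot)$ is finite near $y$ in $y+L$. Hence $V_0(z):=U(y)-U(y+z)$ is convex and $\Lambda$-Lipschitz on some ball $|z|\le 2r_0$ of $L$. Extend it by $V(z):=\min_{|w|\le2r_0}\{V_0(w)+\Lambda|z-w|\}$. For $x\in\mathcal X^*(y+z)$, concavity gives

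$$U(x,y)\le2U(x,y+z)-U(x,y+2z)\le2U(y+z)-U(y+2z).$$

Subtracting $U(y)$ proves (2).

(b) Put $\xi=g(\omega)-y$, take $a\perp L$, and let $\theta=\operatorname{sign}(a\cdot\xi)-E_P\operatorname{sign}(a\cdot\xi)$. The distributions with densities $1\pm\theta/2$ with respect to $P$ have moments $y\pm\frac12E_P(\theta\xi)$. Thus $E_P(\theta\xi)\in L$, and $0=a\cdot E_P(\theta\xi)=E_P|a\cdot\xi|$. Let $a$ run through a basis of $L^\perp$. □

*Remark 1:* For a $\delta$-optimal solution of the perturbed problem, the same argument gives $R(x)\le\Delta(z)+2\delta$. Our upper bounds are proved for $\Delta$, so they cover inexact solutions up to this additive term.

Relating regret to the curvature of a concave value function is a familiar idea, see e.g. [1]. The bare relation $\Delta(z)=o(|z|)$ follows from directional differentiability of convex functions. The question is how slowly $\Delta(z)/|z|$ can tend to zero.

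### 2.2. *Stability with respect to prescribed moment values*

The next two lemmas rest on estimates of spherical caps, of the kind used in the approximation of convex bodies by polytopes [6].

**Lemma 2.3:** *Let $V$ be convex and Lipschitz on $\mathbb R^k$ with $V(0)=0$, and let $e_j:=2^j\max_{|z|\le2^{-j}}\Delta(z)$. Then $\sum_{j\in\mathbb Z}e_j^{(k+1)/2}<\infty$.*

*Proof:* Assume $\Lambda=1$, put $p=(k+1)/2$, and let $B$ be the closed unit ball. The sets

$$D_i:=\{d:\ d\cdot w\le V(w)+2^{-i}\ \ \forall w\},\qquad i\in\mathbb Z,$$

are nonempty compact convex subsets of $B$, decreasing in $i$. Let $\gamma_i\le2$ be the Hausdorff distance between $D_i$ and $D_{i+2}$.

There are a unit vector $u$ and $d\in D_i$ with $d\cdot u=\max_{d'\in D_{i+2}}d'\cdot u+\gamma_i$. The cap $\{w\in d+B:\ (w-d)\cdot u>1-\gamma_i\}$ lies in $D_i+B$ and is disjoint from $D_{i+2}+B$. Its volume is at least $c_k\gamma_i^p$ with $c_k>0$. Summing separately over even and odd $i$ gives

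$$\sum_i\gamma_i^p\le2\operatorname{vol}(2B)/c_k. \tag{3}$$

Now let $\Delta(z)>0$. Choose $d\in\partial V(2z)$ and put $s=2d\cdot z-V(2z)$. Then $V(w)\ge d\cdot w-s$ for all $w$, and $w=z$ gives $\Delta(z)\le s$. Choose $i$ with $2^{-i-1}<s\le2^{-i}$, so that $d\in D_i$. Every $d'\in D_{i+2}$ satisfies $2d'\cdot z\le V(2z)+2^{-i-2}$, whence

$$2(d-d')\cdot z\ge s-2^{-i-2}>2^{-i-2}.$$

Taking $d'$ nearest to $d$, we obtain $\Delta(z)\le2^{-i}\le8\gamma_i|z|$.

Consequently, whenever $e_j>0$ there is an $i$ with $e_j\le2^{j-i}\le8\gamma_i$. Summing a geometric series for each $i$, we get

$$\sum_je_j^p\le\sum_i\ \sum_{j:\,2^{j-i}\le8\gamma_i}2^{(j-i)p}\le2\sum_i(8\gamma_i)^p,$$

which is finite by (3). □

For lower bounds we use *linear problems*:

$$\Omega=[-1,1]^K,\quad g(\omega)=\omega,\quad y=0,\quad x=(d,s)\in\mathcal X\subset\mathbb R^K\times\mathbb R,\quad f(x,\omega)=s-d\cdot\omega, \tag{4}$$

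with $\mathcal X$ convex and compact. They satisfy the classical assumptions, and $U(x,z)=s-d\cdot z$.

**Lemma 2.4:** *Let $\varepsilon_j\ge0$, $j\ge0$, satisfy $\sum_j\varepsilon_j^{(K+1)/2}<\infty$. There are a problem (4), unit vectors $u_j$ and $c>0$ with the following property. If $z=\tau(u_j+w)\in\Omega$ with $\tau\ge2^{-j}$ and $|w|\le c\,\varepsilon_j$, then $R(x)\ge2^{-j}\varepsilon_j$ for every $x\in\mathcal X^*(z)$.*

*Proof:* Put $p=(K+1)/2$. Enlarging the sequence, assume $\varepsilon_j>0$. Let $s_j=\sum_{i\ge j}2^{-i}\varepsilon_i$ and $a_j=3\cdot2^js_j\ge3\varepsilon_j$. By Minkowski's inequality, $(a_j)\in\ell^p$. We first construct a bounded sequence $d_j$ and unit vectors $u_j$ with

$$(d_j-d_i)\cdot u_j\ge a_j\quad\text{for all }i>j. \tag{5}$$

Fix $N$ and proceed backwards, $j=N,\dots,0$. Let

$$h_j(u):=\max\{1,\ d_{j+1}\cdot u,\dots,d_N\cdot u\}.$$

Let $u_j$ minimize $h_j$ on the unit sphere, put $\mu_j=h_j(u_j)$, and set $d_j=(\mu_j+a_j)u_j$. Then (5) holds for indices up to $N$, and $1\le\mu_j\le\mu_0$.

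To bound $\mu_0$, consider a unit vector $u$ and a level $\lambda\in[1,\mu_0)$. Since $h_0(u)>\lambda$, there is a largest $i$ with $d_i\cdot u>\lambda$. For this $i$,

$$\mu_i\le h_i(u)\le\lambda<(\mu_i+a_i)\,u_i\cdot u.$$

Hence $\lambda\in[\mu_i,\mu_i+a_i)$ and $u_i\cdot u>1-a_i$. The last condition describes a cap of normalized surface measure at most $C_Ka_i^{(K-1)/2}$. Measuring the set of all pairs $(u,\lambda)$ therefore gives $\mu_0-1\le C_K\sum_ia_i^p$. Thus $|d_j|\le D$ with $D$ independent of $N$. A diagonal argument as $N\to\infty$ yields (5).

Let $\mathcal X$ be the closed convex hull of the points $x_i=(d_i,s_i)$. Since $s_i\downarrow0$, we have $U(0)=0$ and $R(d,s)=s$. Take $c=1/(2D)$. For $z$ as in the statement and $i>j$,

$$(d_j-d_i)\cdot z\ge\tau(a_j-\varepsilon_j)\ge2s_j,\qquad\text{so}\qquad U(x_i,z)\ge U(x_j,z)+s_j.$$

The second inequality extends to the closed convex hull of $\{x_i:i>j\}$. Every point of $\mathcal X$ is a convex combination of a point of that hull and a point of $\operatorname{conv}\{x_0,\dots,x_j\}$. All minimizers therefore belong to the latter set, on which $s\ge s_j\ge2^{-j}\varepsilon_j$. □

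For $0<t\le r_0$ define, with $\sup\emptyset=0$,

$$\rho(t):=\sup\{R(x):\ x\in\mathcal X^*(y+z),\ z\in L,\ |z|\le t\}.$$

**Theorem 2.5:** *(a) Under Assumption 2.1,*

$$\sum_{j:\,2^{-j}\le r_0}\big(2^j\rho(2^{-j})\big)^{(k+1)/2}<\infty.$$

*(b) For every $K$ and every nonnegative $(\varepsilon_j)\in\ell^{(K+1)/2}$, there is a problem with $K$ moments, satisfying the classical assumptions, for which $2^j\rho(2^{-j})\ge\varepsilon_j$ for all large $j$.*

*Proof:* Part (a) follows from (2) and Lemma 2.3. For (b), take $z=2^{-j}u_j$ in Lemma 2.4. □

Since $\rho$ is monotone, (a) gives the integral test stated in the Introduction. For instance, the inequality $\rho(t)\ge t/|\log t|^a$ holds for all small $t$ in some problem with $K$ moments if and only if $a>2/(K+1)$.

**Example 2.6** At boundary points the restriction $z\in L$ cannot be omitted. Let $\Omega=[-1,1]$, $g(\omega)=(\omega,\omega^2)$, $y=(0,0)$, $\mathcal X=[0,1]$ and $f(x,\omega)=x^2+2(1-x)|\omega|$. For $y'=(0,t)$ with $0<t\le1$ we have $U(x,y')=x^2+2(1-x)\sqrt t$. The minimax solution is $\sqrt t$, and its regret equals $|y'-y|$.

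## 3. Stability with respect to sample moments

Let $\omega_1,\omega_2,\dots$ be i.i.d. with distribution $P\in\mathcal P_y$, and let $y^\nu=\nu^{-1}\sum_{i\le\nu}g(\omega_i)$. By Lemma 2.2(b), $y^\nu-y\in L$ almost surely, so the difficulty of Example 2.6 does not arise. For $x^\nu\in\mathcal X^*(y^\nu)$ and the blocks $I_j=\{\nu:4^j\le\nu<4^{j+1}\}$, put

$$A_j:=\frac1{|I_j|}\sum_{\nu\in I_j}\sqrt\nu\,R(x^\nu),\qquad M_j:=\max_{\nu\in I_j}\sqrt\nu\,R(x^\nu).$$

### 3.1. *Almost sure summability*

**Theorem 3.1:** *Let Assumption 2.1 hold and let $E_P|g(\omega)|^q<\infty$ for some $q>2$. With probability one, for every choice of $x^\nu\in\mathcal X^*(y^\nu)$,*

$$\sum_jA_j<\infty\qquad\text{and}\qquad\sum_jM_j^{\min\{(k+1)/2,\,2\}}<\infty.$$

*In particular, $\sum_\nu R(x^\nu)/\sqrt\nu<\infty$ and $R(x^\nu)=o(\nu^{-1/2})$.*

We use the strong invariance principle of Einmahl [8] in the following form. Let $S_\nu$ be the partial sums of centered i.i.d. random vectors with covariance matrix $\Sigma$ and a finite moment of order $q\in(2,3]$. On a suitable probability space there is a standard Brownian motion $W$ such that

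$$|S_\nu-\Sigma^{1/2}W_\nu|=o(\nu^{1/q})\quad\text{a.s.} \tag{6}$$

The Brownian case is settled by the next lemma. Its proof uses the forward–backward martingale decomposition of Lyons and Zheng [12]. It also uses an integration by parts related to the gradient estimates for differences of convex functions in [4], arranged here so that the bounds telescope.

**Lemma 3.2:** *Let $V$ be convex and $\Lambda$-Lipschitz on $\mathbb R^k$ with $V(0)=0$, and put $\varphi_j(w):=2^{j-1}\Delta(2^{-j}w)$. Let $G$ be a standard normal vector and $W$ a standard Brownian motion in $\mathbb R^k$. Then $\sum_{j\ge0}E\varphi_j(G)<\infty$, and*

$$\sum_{j\ge0}E\max_{1\le t\le4}\varphi_j(W_t/\sqrt t)^p<\infty \tag{7}$$

*both for $p=(k+1)/2$ and for $p=2$.*

*Proof:* The functions $V_j(w):=2^jV(2^{-j}w)$ are convex and $\Lambda$-Lipschitz, vanish at zero, and satisfy $V_{j-1}-V_j=\varphi_j\ge0$. Hence

$$\sum_{j\ge0}\varphi_j(w)\le2\Lambda|w|, \tag{8}$$

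which proves the first assertion.

*The exponent $(k+1)/2$.* Let $H$ be the least nonnegative integer with $\max_{1\le t\le4}|W_t|\le2^H$. Then $2^H$ has finite moments of all orders, and the maximum of $\varphi_j(W_t/\sqrt t)$ over $[1,4]$ is at most $2^He_{j-H}$. The series (7) is thus bounded by $E2^{Hp}\sum_{i\in\mathbb Z}e_i^p$, and Lemma 2.3 applies.

*The exponent 2.* Let $u\ge v$ be convex $\Lambda$-Lipschitz functions. Suppose first that they are smooth with bounded second derivatives, and put $\varphi=u-v$. With all functions evaluated at $G$, Gaussian integration by parts and convexity of $u$ give

$$E\,\nabla\varphi\cdot\nabla u=E\,\varphi\,(G\cdot\nabla u-\operatorname{tr}\nabla^2u)\le\Lambda E\,|G|\varphi.$$

Since $|\nabla\varphi|^2=|\nabla v|^2-|\nabla u|^2+2\nabla\varphi\cdot\nabla u$, it follows that

$$E|\nabla\varphi|^2\le E|\nabla v|^2-E|\nabla u|^2+2\Lambda E\,|G|\varphi. \tag{9}$$

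Mollification preserves order, convexity and Lipschitz constants. The mollified functions converge uniformly, and their gradients converge boundedly almost everywhere. So (9) holds without smoothness. Apply it to $u=V_{j-1}$, $v=V_j$ and sum, using (8):

$$\sum_{j\ge0}E|\nabla\varphi_j(G)|^2\le\Lambda^2(1+4k),\qquad\sum_{j\ge0}E\varphi_j(G)^2\le4\Lambda^2k. \tag{10}$$

The process $O_s:=e^{-s}W_{e^{2s}}$, $0\le s\le T:=\log2$, is the stationary reversible Ornstein–Uhlenbeck process with generator $\mathcal A\varphi(w)=\operatorname{tr}\nabla^2\varphi(w)-w\cdot\nabla\varphi(w)$. For smooth $\varphi$ with bounded first and second derivatives,

$$N_s:=\varphi(O_s)-\varphi(O_0)-\int_0^s\mathcal A\varphi(O_r)\,dr$$

is a martingale with $EN_T^2=2T\,E|\nabla\varphi(G)|^2$. The same holds for the process $\hat N$ built from the reversed path $O_{T-s}$. The integrals cancel in the identity

$$2\big(\varphi(O_s)-\varphi(O_0)\big)=N_s-\hat N_T+\hat N_{T-s}.$$

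Doob's inequality and $\frac52\sqrt{2T}<3$ now give, in $L^2$ norms,

$$\Big\|\max_{s\le T}|\varphi(O_s)|\Big\|_2\le\|\varphi(G)\|_2+3\|\nabla\varphi(G)\|_2.$$

By mollification this holds for every Lipschitz $\varphi$. Together with (10) it proves (7) for $p=2$. □

*Proof of Theorem 3.1:* We may assume $q\le3$. By Lemma 2.2 and the strong law, almost surely $R(x^\nu)\le\Delta(y^\nu-y)$ for all large $\nu$ and all choices of $x^\nu$. It therefore suffices to prove the assertions for $\Delta(y^\nu-y)$. These depend only on the law of the sample, so we may use (6) in $L$ with $S_\nu=\nu(y^\nu-y)$.

Since $\Delta$ is Lipschitz,

$$\max_{\nu\in I_j}\sqrt\nu\,\big|\Delta(S_\nu/\nu)-\Delta(\Sigma^{1/2}W_\nu/\nu)\big|=o\big(2^{-j(1-2/q)}\big)\quad\text{a.s.}$$

These errors are summable. Replacing $V$ by the convex Lipschitz function $V\circ\Sigma^{1/2}$, we are left with $\Delta(W_\nu/\nu)$. For $\nu\in I_j$, monotonicity along rays gives

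$$\sqrt\nu\,\Delta(W_\nu/\nu)\le2^{j+1}\Delta\big(2^{-j}W_\nu/\sqrt\nu\big)=4\varphi_j(W_\nu/\sqrt\nu).$$

The block average of the right-hand side has expectation $4E\varphi_j(G)$. By Brownian scaling, its block maximum is bounded by a variable distributed as $4\max_{1\le t\le4}\varphi_j(W_t/\sqrt t)$. By Lemma 3.2 both resulting series have finite expectation, so they converge almost surely. □

*Remark 2:* For most sample sizes the theorem gains a logarithmic factor. For $\eta>0$, let $J$ be the set of $\nu\ge2$ with $R(x^\nu)>\eta/(\sqrt\nu\log\nu)$. Almost surely $\sum_{\nu\in J}1/(\nu\log\nu)<\infty$. By Kronecker's lemma, $J$ has logarithmic density zero.

### 3.2. *Sharpness*

**Theorem 3.3:** *Let $K\ge1$ and let $P$ be uniform on $\{-1,1\}^K$.*

*(a) For every nonnegative $(\varepsilon_j)\in\ell^1$ there is a problem (4) for which, almost surely, $A_j\ge\varepsilon_j$ on a set of indices of positive lower density.*

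*(b) There is a problem (4) for which, almost surely, $\sum_jM_j^r=\infty$ for all $0<r<\min\{(K+1)/2,2\}$.*

*Both statements hold for every choice of minimax solutions.*

*Proof:* The cost may ignore some coordinates of $\omega$. It is therefore enough to treat $K=1$ in (a) and $K\le3$ in (b). For (a), apply Lemma 2.4 to $(3\varepsilon_j)$. For (b), put $p=(K+1)/2$ and apply it to

$$\varepsilon_j=(j+2)^{-1/p}\log^{-2}(j+2).$$

Here $\Sigma=I$. The oscillation of $W$ on $[\nu,\nu+1]$ is almost surely $O(\sqrt{\log\nu})$, so (6) gives

$$|S_{\lfloor t\rfloor}-W_t|=o(t^{1/3})\quad\text{a.s.} \tag{11}$$

Let $\pi_j$ be the orthogonal projection onto $u_j^\perp$, and let $T_j=[2\cdot4^j,3\cdot4^j]$. Let $\mathcal E_j$ be the event that

$$u_j\cdot W_t\ge4\cdot2^j\ \text{ for all }t\in T_j,\qquad|\pi_jW_t|\le2^j(j+2)^{-2}\ \text{ for some }t\in T_j.$$

Put $\mathcal F_j=\sigma(W_t:t\le4^j)$, so that $\mathcal E_j\in\mathcal F_{j+1}$. We claim that on $\{|W_{4^j}|\le2^j\}$, for a constant $c_1>0$,

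$$\Pr(\mathcal E_j\mid\mathcal F_j)\ge c_1\ \ (K=1),\qquad\Pr(\mathcal E_j\mid\mathcal F_j)\ge\frac{c_1}{\log(j+2)}\ \ (K=2,3). \tag{12}$$

The two requirements in $\mathcal E_j$ are conditionally independent. By scaling, the first has conditional probability bounded away from zero. The second is automatic for $K=1$.

For $K=3$, the rescaled projection is a planar Brownian motion located in the unit disc at time 1. Let $\Theta$ be the time it spends during $[2,3]$ in the disc of radius $b=(j+2)^{-2}$ about zero. Then $E\Theta\ge c_2b^2$, and the Markov property gives

$$E\Theta^2\le2E\Theta\int_0^1\min\{1,b^2/(2s)\}\,ds\le C\,b^2\log(1/b)\,E\Theta.$$

Hence $\Pr(\Theta>0)\ge(E\Theta)^2/E\Theta^2\ge c_3/\log(1/b)$. The case $K=2$ follows by discarding one coordinate. This proves (12).

The sequence $2^{-j}W_{4^j}$ is a stationary ergodic Gaussian autoregression. Thus the indices with $|W_{4^j}|\le2^j$ have positive density almost surely. By Azuma's inequality and the Borel–Cantelli lemma,

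$$\sum_{j\le N}\big(1_{\mathcal E_j}-\Pr(\mathcal E_j\mid\mathcal F_j)\big)=o(N^{2/3})\quad\text{a.s.}$$

So, for all large $N$, the number of events $\mathcal E_j$, $j\le N$, that occur is at least $c_4N$ if $K=1$, and at least $c_4N/\log N$ if $K\le3$.

Suppose that $\mathcal E_j$ occurs and $j$ is large. By (11), some integer $\nu\in T_j$ satisfies $u_j\cdot S_\nu\ge3\cdot2^j$ and $|\pi_jS_\nu|\le2^{j+1}(j+2)^{-2}$. Therefore $y^\nu=\tau(u_j+w)$ with $\tau\ge2^{-j}$ and $|w|\le(j+2)^{-2}$.

In (b), we have $(j+2)^{-2}\le c\,\varepsilon_j$ for large $j$, and Lemma 2.4 gives $M_j\ge\varepsilon_j$. Consequently, for $r<p$,

$$\sum_{j\le N}M_j^r\ge\varepsilon_N^r\big(c_4N/\log N-O(1)\big)\to\infty.$$

In (a), the same representation holds with $w=0$ for every integer $\nu\in T_j$. These integers make up at least one third of $I_j$, and each has $\sqrt\nu R(x^\nu)\ge3\varepsilon_j$. Hence $A_j\ge\varepsilon_j$. □

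Thus the maxima along a sample path have the same exponent as the worst perturbations when $K\le3$, and a strictly better one when $K\ge4$.

The rate $o(\nu^{-1/2})$ cannot be improved by using the data differently. The next example shows this by placing random signs at sparse scales, a standard device for individual lower bounds; cf. [2].

**Example 3.4** Let $\psi$ be the Cantor function, $\mathcal X=\Omega=[0,1]$, $g(\omega)=\omega$, and $f(x,\omega)=\int_0^x\psi(u)\,du-x\omega$. *For every sequence $c_\nu\to\infty$ and all measurable rules $x^\nu=x^\nu(\omega_1,\dots,\omega_\nu)$, there is $y\in[\frac13,\frac23]$ such that, for Bernoulli$(y)$ observations, $\limsup_\nu c_\nu\sqrt\nu\,R(x^\nu)=\infty$ almost surely.*

Each dyadic rational $a\in(0,1)$ is the value of $\psi$ on an interval of length $l(a)>0$, with midpoint $\mu(a)$. Since $\partial_xU(x,y)=\psi(x)-y$,

$$R(x)\ge|y-a|\,l(a)/2\quad\text{if } y>a,\ x\le\mu(a),\quad\text{or if }y<a,\ x>\mu(a). \tag{13}$$

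Take powers of four with $16\le\nu_1<\nu_2<\dots$ and independent fair signs $\sigma_i$. Put

$$t_i=2^{-i}\nu_i^{-1/2},\qquad a_i=\tfrac12+\sum_{h<i}\sigma_ht_h,\qquad y=\lim_ia_i.$$

Then $y,a_i\in[\frac13,\frac23]$ and $\frac23t_i\le\sigma_i(y-a_i)\le\frac43t_i$. The least possible value $l_i>0$ of $l(a_i)$ depends only on $\nu_1,\dots,\nu_{i-1}$. We can therefore choose $\nu_i$ recursively so that $c_{\nu_i}l_i2^{-i}\ge i$.

Guess $\sigma_i=1$ if $x^{\nu_i}>\mu(a_i)$, and $\sigma_i=-1$ otherwise. By (13), a wrong guess implies $c_{\nu_i}\sqrt{\nu_i}R(x^{\nu_i})\ge i/3$. Fix $i_0$, and let $p_i$ be the probability that the guesses $i_0,\dots,i$ are all correct.

Drawing the first $\nu_i$ observations from Bernoulli$(a_i)$ instead of Bernoulli$(y)$ changes probabilities by at most $\frac32\sqrt{\nu_i}\,|y-a_i|\le2^{1-i}$, by Pinsker's inequality. After this change, $\sigma_i$ is independent of these observations and the earlier signs. Hence $p_i\le\frac12p_{i-1}+3\cdot2^{-i}$, and $p_i\to0$. As $i_0$ is arbitrary, infinitely many guesses are wrong almost surely. Fubini's theorem provides a fixed $y$ with this property.

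### 3.3. *Convergence of minimax solutions*

We now pass from the regret to the decisions themselves. The generic quadratic growth used in part (b) is a known consequence of Alexandrov's theorem; cf. [5].

**Corollary 3.5:** *Let Assumption 2.1 hold, let $\mathcal X\subset\mathbb R^n$ be compact, and let $f(\cdot,\omega)$ be lower semicontinuous for every $\omega$.*

*(a) If $y^\nu\to y$ within $\mathcal Y\cap(y+L)$, then $U(y^\nu)\to U(y)$, minimax solutions $x^\nu$ exist, and all their cluster points lie in $\mathcal X^*(y)$. This applies almost surely to sample moments for every $y\in\mathcal Y$, and to every strongly consistent estimate for interior $y$.*

*(b) For Lebesgue almost every $v\in\mathbb R^n$, the problem with cost $f(x,\omega)+v\cdot x$ has a unique minimax solution $x^*$ at $y$, and Theorems 2.5(a) and 3.1 hold for it with $|x-x^*|^2$ in place of $R(x)$. In particular, under the moment condition of Theorem 3.1, $|x^\nu-x^*|=o(\nu^{-1/4})$ almost surely.*

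*Proof:* (a) The mean of an integrable random vector lies in the convex hull of its range [14]. Apply this to $(g,\min\{f(x,\cdot),N\})$ and let $N\to\infty$. It follows that the supremum in (1) may be restricted to finitely supported distributions. Hence $U(\cdot,y')$ is lower semicontinuous for each $y'\in\mathcal Y$ and attains its minimum. Lemma 2.2 gives $U(y^\nu)\to U(y)$ and $R(x^\nu)\to0$. By lower semicontinuity, every cluster point has regret zero.

(b) The function $\Phi(v):=\min_x\{U(x,y)+v\cdot x\}$ is concave and Lipschitz. By Alexandrov's theorem [15, Theorem 13.51], it has a second order expansion at almost every $v$. At such a point put $x^*=\nabla\Phi(v)$. There is $C>0$ with

$$\Phi(v+w)\ge\Phi(v)+x^*\cdot w-\tfrac C2|w|^2\quad\text{for all }w,$$

by the expansion for small $w$ and by the Lipschitz property otherwise. For $x\in\mathcal X$, the choice $w=(x^*-x)/C$ gives

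$$U(x,y)+v\cdot x-\Phi(v)\ge\Phi(v+w)-w\cdot x-\Phi(v)\ge|x-x^*|^2/(2C).$$

The left-hand side is the regret in the modified problem, which again satisfies Assumption 2.1. □

## 4. Extensions

The form of (1) entered the upper bounds only through concavity of $U(x,\cdot)$ and finiteness of $U(\cdot)$. Consider, more generally,

$$U(x,y')=\sup\{F(x,P):\ E_Pg(\omega)-y'\in\mathcal K\},$$

where $\mathcal K\subseteq\mathbb R^K$ is convex with $0\in\mathcal K$, and $F(x,\cdot)$ is concave with values in $(-\infty,\infty]$. Mixing distributions again shows that $U(x,\cdot)$ is concave on $\mathcal Y$. If $U>-\infty$ on $\mathcal Y$ and $U(y)<\infty$, then Lemma 2.2 and Theorems 2.5(a) and 3.1 hold with unchanged proofs. This covers moment inequalities and semidefinite bounds on matrices of moments. It also covers criteria that are concave in $P$, such as the variance, which is among the functionals nonconvex in $P$ discussed in [7].

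**Example 4.1** Concavity in $P$ cannot be replaced by convexity. Let $\mathcal X=\Omega=[-1,1]$, $g(\omega)=\omega$, $\mathcal K=\{0\}$ and $F(x,P)=|x-E_P\omega|$. Then $x^\nu=y^\nu$ and $R(x^\nu)=|y^\nu-y|$. For nondegenerate $P$, the law of the iterated logarithm gives $\limsup_\nu\sqrt\nu R(x^\nu)=\infty$ almost surely.

## 5. Conclusions

For a moment problem with finite minimax values, the regret can be comparable to the estimation error only on few scales. The sharp summability exponent is $(K+1)/2$ for arbitrary perturbations of interior moments. For sample moments with $E|g|^q<\infty$, $q>2$, it is $1$ for block averages and $\min\{(K+1)/2,2\}$ for block maxima. The extremal examples have linear costs and compact convex decision sets, so the classical assumptions do not improve these exponents.

The condition $q>2$ was used only in the invariance principle (6). We leave open whether Theorem 3.1 holds in full with $q=2$.

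## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, *A stochastic view of optimal regret through minimax duality*, arXiv:0903.5328, 2009.

[2] A. Antos and G. Lugosi, *Strong minimax lower bounds for learning*, Machine Learning 30 (1998), pp. 31–56.

[3] D. Banholzer, J. Fliege, and R. Werner, *On rates of convergence for sample average approximations in the almost sure sense and in mean*, Math. Program. 191 (2022), pp. 307–345.

[4] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, *Boundary measures for geometric inference*, Found. Comput. Math. 10 (2010), pp. 221–240.

[5] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc. 139 (2011), pp. 2519–2527.

[6] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974), pp. 227–236.

[7] J. Dupačová, *Uncertainties in minimax stochastic programs*, Optimization 60 (2011), pp. 1235–1250.

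[8] U. Einmahl, *Strong invariance principles for partial sums of independent random vectors*, Ann. Probab. 15 (1987), pp. 1419–1440.

[9] S. Hanneke and M. Xu, *Universal rates of ERM for agnostic learning*, COLT 2025, arXiv:2506.14110.

[10] Y. Liu, A. Pichler, and H. Xu, *Discrete approximation and quantification in distributionally robust optimization*, Math. Oper. Res. 44 (2019), pp. 19–37.

[11] A. Luedtke and A. Chambaz, *Faster rates for policy learning*, arXiv:1704.06431, 2017.

[12] T. J. Lyons and W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque 157–158 (1988), pp. 249–271.

[13] H. D. Nguyen, J. Westerhout, and X. Guo, *On rates of convergence for sample average approximations without smoothness*, arXiv:2604.25153, 2026.

[14] H. Richter, *Parameterfreie Abschätzung und Realisierung von Erwartungswerten*, Blätter der DGVM 3 (1957), pp. 147–162.

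[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] H. Sun and H. Xu, *Convergence analysis for distributionally robust optimization and equilibrium problems*, Math. Oper. Res. 41 (2016), pp. 377–401.

[17] H. Yang and M. Yuan, *Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization*, arXiv:2611.25007, 2026.

[18] J. Zhang, H. Xu, and L. Zhang, *Quantitative stability analysis for distributionally robust optimization with moment constraints*, SIAM J. Optim. 26 (2016), pp. 1855–1882.
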